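# When Every User Reacts: Disengagement under the Adaptive Decreasing Policy Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reactive user of a social recommender system lowers its clicking probability whenever its opinion drifts too far. Mollabagher and Naghizadeh proved that one such user, among passive users and under a fixed recommendation, almost surely disengages if a simple linear condition holds. We show that this result has no general counterpart once all users follow their policy. For any nondegenerate rational model parameters, we map each Turing machine to a weighted directed network of a fixed (large) size. In this network, a user who meets the linear condition disengages with probability one if the machine accepts infinitely many inputs, and with probability zero otherwise. The conclusion survives sufficiently small perturbations of the network. Almost sure disengagement is therefore $\Pi^0_2$-complete. Moreover, in the worst case, no algorithm can tell a long-run click-through rate near zero from one near one.

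**Index Terms:** Opinion Dynamics, Recommendation Systems, Reactive Users, Undecidability.

## 1 Introduction

Recommended content can shift the opinions of those who consume it, and social ties carry the shift to people who never saw the content. Much of the work on this feedback loop treats users as passive [2]–[4]. Mollabagher and Naghizadeh [1] instead study *reactive* users, who divide their clicking probability by a constant each time their opinion strays too far from its innate value.

Their analysis concerns one reactive agent in a population that always clicks. Suppose that the agent influences nobody, and that its steady-state drift would exceed its tolerance if everyone clicked. Then its clicking probability tends to zero almost surely [1, Prop. 2]. Their formulas for the agent's long-run opinion and utility rest on this fact, and they leave the analysis of population-level effects open.

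In this paper, we ask how far this result can be extended when *everyone* adopts the policy. An agent may then be spared because its neighbors withdraw first, so some change to the condition is to be expected. Still, the opinion updates are contractions and the clicking probabilities are monotone, which suggests that a corrected condition should exist.

Our first main finding is that no checkable condition exists. For every Turing machine, we construct a network in which a designated agent disengages with probability one or zero, according to whether the machine accepts infinitely many inputs (Proposition 3). The number of agents does not depend on the machine, and all agents use the same policy with the same parameters. Every hypothesis of [1, Prop. 2] holds except that the other agents are also reactive. We need only that both the social network and the recommendation have nonzero weight in the opinion update.

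Our second main finding is that the same obstruction applies to population averages. Over all networks of a fixed large size, the long-run expected click-through rate admits no nontrivial additive approximation. The long-run average opinion cannot be approximated beyond a fixed accuracy (Corollary 3).

The main challenge is to obtain probabilities of exactly zero and one. The population starts with a burst of reductions that we cannot control, and every later step of the simulation can go wrong. We therefore design a computation that starts itself from any state and is rerun at ever larger scales.

In summary, we (i) show that reactive agents can execute any program made of noisy linear comparisons, (ii) give such a program that simulates a counter machine with probability one, and (iii) determine the exact degree of undecidability of disengagement. These are worst-case results. Our networks are very large and have weights of very different sizes, and we make no claim about typical networks.

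## 2 Related Work

The model of [1] adds click-dependent updates to the recommendation dynamics of [2]–[4] and the Friedkin–Johnsen model [5]. We use it unchanged. We know of no earlier undecidability result for it.

The closest result in opinion dynamics is due to Chazelle [6]. His deterministic influence systems can simulate Turing machines, but become asymptotically periodic under small random perturbations of their switching rules. Our construction tolerates perturbations because it stores its data in the numbers of reductions, not in the digits of the opinions.

Turing machines have also been embedded in the Skorokhod problem [7] and in replicator dynamics [8], in both cases from a prescribed initial state. Hirota [9] recently showed that basin probabilities of replicator dynamics cannot be approximated. His simulation uses an expanding clock to outgrow errors, and it succeeds for most random initial states. We also use an expanding clock, but face new noise at every step.

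Cummings, Doty and Soloveichik [10] obtained computation with probability one in stochastic chemical reaction networks. There, a reaction is impossible when a reactant is absent, whereas none of our instructions can ever be switched off. Table 1 compares these works.

| Work | System | Randomness | Conclusion |
|---|---|---|---|
| [1] | One reactive user | Every step | Linear sufficient condition for disengagement |
| [6] | Influence systems | None | Undecidable, but periodic once perturbed |
| [9] | Replicator dynamics | Initial state | Simulation with probability near one |
| [10] | Reaction networks | Every step | Simulation with probability one |
| This work | All users reactive | Every step | Simulation with probability one, stable under perturbation |

*Table 1: Comparison with related work.*

Three of our tools have earlier sources. The process of reductions resembles the log-linear growth model of [11], where almost sure statements are likewise derived from a success probability that is uniform over starting states. Iterating a map with two registers and a two-phase clock is a device of Branicky [12]. Our upper bound parallels the one for almost sure termination of probabilistic programs [13].

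## 3 Model

### 3.1 Agent's model

There are $n$ agents, linked by a nonnegative row-stochastic matrix $W$ with rows $w_i^\top$. At time $k$, agent $i$ has opinion $x_{i,k}\in[-1,1]$ and either clicks on the recommendation $u\in[-1,1]$ ($c_{i,k}=1$) or does not ($c_{i,k}=0$). With $b=\beta/(\alpha+\beta)$, the dynamics of [1] are

$$
x_{i,k+1}=\begin{cases}\alpha x_{i,0}+\beta w_i^\top x_k+(1-\alpha-\beta)u, & c_{i,k}=1,\\ (1-b)x_{i,0}+b\,w_i^\top x_k, & c_{i,k}=0.\end{cases}\tag{1}
$$

Throughout, we fix rationals $\alpha\ge\beta>0$ with $\alpha+\beta<1$. This excludes two degenerate cases: if $\beta=0$ the network has no effect, and if $\alpha+\beta=1$ clicks have no effect.

### 3.2 Platform's model

The platform's payoff over a horizon $K$ is the click-through rate

$$\Pi_K=\frac1{nK}\sum_{k<K}\sum_{i}c_{i,k}.$$

## 4 Agent's and Platform's Policies

The platform shows the same recommendation $u$ to all agents at all times.

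Every agent follows the *adaptive decreasing* policy of [1], with a common tolerance $\delta>0$ and a common fixed rational rate $\kappa>1$. We say that agent $i$ is *triggered* at time $k$ if $|x_{i,k+1}-x_{i,0}|\ge\delta$. Let $D_{i,k}$ count its triggers before time $k$. Given the past, the agents click independently, with probabilities

$$\gamma_{i,k}=\kappa^{-D_{i,k}}.$$

In particular, $\gamma_{i,0}=1$. Agent $i$ *disengages* if $\gamma_{i,k}\to0$, that is, if it is triggered infinitely often.

An *instance* consists of $(W,x_0,u,\delta)$ and a designated agent $s$. The hypotheses that [1, Prop. 2] places on $s$ are the following.

**Assumption 1.** We have $w_{is}=0$ for all $i\ne s$.

**Assumption 2.** The all-click steady state $x^\star=(I-\beta W)^{-1}(\alpha x_0+(1-\alpha-\beta)u\mathbf 1)$ satisfies $|x^\star_s-x_{s,0}|>\delta$.

## 5 Analysis

We first build networks in which triggers are caused by prescribed patterns of clicks. We then find the law of the resulting reductions, and use it to run a program. The propositions are followed by sketches, and the Appendix contains complete proofs of all results.

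### 5.1 Ex-post triggers

Consider *core* agents $1,\dots,N$ and one further agent $s$. Let $R$ be an integer matrix with entries at least 3, rows indexed by $\{1,\dots,N,s\}$, and columns indexed by $\{1,\dots,N\}$. Put $L=2N+3$. Put $\ell_{ij}=R_{ij}-1-\mathbf 1_{i=j}$ for a core agent $i$, and $\ell_{sj}=R_{sj}$.

The *pattern* of core agent $i$ at time $k$ is the following set of (agent, time) pairs:

$$
\mathcal P_i(k)=\{(i,k)\}\ \cup\ \{(j,k-i-1):j\le N\}\ \cup\ \{(j,k-L-h):j\le N,\ 0\le h<\ell_{ij}\}.
$$

The pattern $\mathcal P_s(k)$ consists of the third set only. Thus $\mathcal P_i(k)$ always contains $R_{ij}$ pairs belonging to agent $j$. A pattern *occurs* if all its pairs are clicks.

**Lemma 1.** *From $R$ one can compute a rational instance with $NL+2$ agents, $u=0$ and $\delta=(1-\alpha)/2$ that satisfies Assumptions 1 and 2. For some $k_0$, it has the following properties on every sample path.*

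1. *Every core agent is triggered at time 0.*
2. *For $k\ge k_0$, core agent $i$ is triggered at time $k$ if and only if $\mathcal P_i(k)$ occurs.*
3. *For $k\ge k_0$, agent $s$ is triggered at time $k$ if and only if $\mathcal P_s(k)$ occurs and $c_{s,k}=1$.*

*Properties 1–3 persist under all sufficiently small perturbations of $(W,x_0,u,\delta)$.*

The additional agents serve as delay lines. They follow the same policy as everyone else, but never drift enough to be triggered.

### 5.2 Ex-ante law of the reductions

For a vector $D\in\mathbb N^N$ of core trigger counts, write

$$|D|=\sum_jD_j,\qquad \pi_i(D)=\kappa^{-\sum_jR_{ij}D_j},\qquad \pi_*(D)=\max_{i\le N}\pi_i(D).$$

Here $\pi_i(D)$ is the probability of pattern $i$ when the clicking probabilities are held fixed.

**Proposition 1.** *Suppose that properties 1–3 of Lemma 1 hold. There are constants $C,c>0$ and almost surely finite stopping times $T_0<T_1<\cdots$ such that each interval $[T_t,T_{t+1})$, called step $t$, contains a core trigger. All but finitely many occurrences of $\mathcal P_s$ lie within a single step. Let $D(t)$ be the vector of core counts at time $T_t$. Given the history at $T_t$, and with $D=D(t)$:*

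- *(a) Step $t$ contains more than one core trigger with probability at most $C\kappa^{-|D|}$.*
- *(b) It contains exactly one core trigger, of agent $i$, with probability at most $C\pi_i/\pi_*$. This probability is at least $c$ if $\pi_i=\pi_*$ and $|D|\ge C$.*
- *(c) It contains an occurrence of $\mathcal P_s$ with probability at most $C\pi_s/\pi_*$. This probability is at least $c$ if $\pi_s\ge\pi_*$.*

*Proof sketch.* Long silences of the core agents cut time into blocks whose law depends only on $D$. A block contains pattern $i$ with probability of order $\pi_i$. A second core pattern in the same block costs an extra click from every core agent. ∎

**Corollary 1.** *In the setting of Proposition 1, the following holds almost surely. If $\pi_s(D(t))\ge\pi_*(D(t))$ infinitely often, then $s$ disengages. If $\sum_t\pi_s(D(t))/\pi_*(D(t))<\infty$, then it does not.*

### 5.3 Computing with noisy comparisons

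A *comparison program* has a vector $X$ of integer registers and integer linear forms $g_1,\dots,g_M$, called *tests*. To each *answer vector* $a\in\{\pm1\}^M$ it assigns an integer increment $\Delta(a)$ of $X$. It also specifies a set $\mathcal H$ of *marked* answer vectors. The answer $a_l$ is *correct* if $a_lg_l(X)\ge0$.

We create one core agent for each answer vector, so that $N=2^M$. We define

$$X=\sum_aD_a\Delta(a),\qquad D_{\mathcal H}=\sum_{a\in\mathcal H}D_a.$$

A trigger of agent $a$ then executes one step of the program with answers $a$. Let $G_{aa'}=\sum_la_lg_l(\Delta(a'))$, let $G=\max|G_{aa'}|$, and let $R_0=40G+42$. We choose

$$
R_{aa'}=R_0-G_{aa'},\qquad R_{sa'}=R_0+1-40(G+1)\mathbf 1_{a'\in\mathcal H}.\tag{2}
$$

All these entries are at least 3. Since $\log_\kappa\pi_a=-R_0|D|+\sum_la_lg_l(X)$, we obtain

$$
\log_\kappa\frac{\pi_a}{\pi_*}=-2\sum_{l:\ a_l\text{ incorrect}}|g_l(X)|,\tag{3}
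$$

$$
\log_\kappa\frac{\pi_s}{\pi_*}=40(G+1)D_{\mathcal H}-|D|-\sum_l|g_l(X)|.\tag{4}
$$

By (3), the population rarely errs on a test that is far from a tie. By (4), the fate of $s$ depends on the fraction of marked steps.

We next specify what the program simulates. A *counter machine* has a configuration $z\in\mathbb N^d$ and an update $z\mapsto z+f(Z)$, where $Z=\{l:z_l=0\}$ and $f(Z)\in\{-1,0,1\}^d$. A configuration is *flagged* if $z_1>0$.

Let INF be the set of Turing machines that accept infinitely many inputs. Appendix 3 gives one fixed counter machine $(d,f)$, and an initial configuration $z^{(0)}$ computable from a Turing machine $\mathcal T$, whose run $z^{(0)},z^{(1)},\dots$ has the following property.

> **(M)** If $\mathcal T\notin\mathrm{INF}$, only finitely many configurations of the run are flagged. If $\mathcal T\in\mathrm{INF}$, then for infinitely many $I$, at least half of the first $I$ configurations are flagged.

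Our program has two clocks $P,Q\in\mathbb Z^2$, two scalars $U,V$, and two vectors $y,y'\in\mathbb Z^d$. Let $J(p,q)=(-q,p)$, and call $J^j(\mathbb R_{\ge0}^2)$ *quadrant* $j$. To *read the quadrant* of a clock is to test both its coordinates. To *move $v$ toward $v^*$* is to add to each $v_l$ the answer to the test $v_l^*-v_l$. All tests refer to the values before the step.

> **Algorithm 1: one step of the program.**
>
> Read the quadrant $j$ of $P$, and add $J^j(-1,3)$ to $P$.
>
> - If $j=0$: add 1 to $V$ if the answer to $4U-V$ is $+1$.
> - If $j=1$: add 1 to $U$ if the answer to $4V-U$ is $+1$.
> - If $j=2$: move $(Q,y,y')$ toward $\big((2U,0),\,Uz^{(0)},\,Uz^{(0)}\big)$.
> - If $j=3$: read the quadrant $i$ of $Q$, and add $J^i(-1,1)$ to $Q$. Let $Z$ be the set of $l$ for which the answer to $U-2y_l$ is $+1$.
>   - If $i$ is even, move $y'$ toward $y+Uf(Z)$, and mark the step if $1\notin Z$.
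>   - If $i$ is odd, move $y$ toward $y'$.

This uses $M=7d+8$ tests, a number that does not depend on $\mathcal T$.

**Proposition 2.** *In the setting of Proposition 1, let $R$ be given by (2) for Algorithm 1. If $\mathcal T\notin\mathrm{INF}$, then almost surely $D_{\mathcal H}(t)/|D(t)|\to0$. If $\mathcal T\in\mathrm{INF}$, then almost surely $\limsup_t D_{\mathcal H}(t)/|D(t)|\ge1/36$.*

*Proof sketch.* The clock $P$ almost surely escapes the origin and spirals outward. Its $m$-th revolution takes order $81^m$ steps, during which only tests within $O(m)$ of a tie are answered incorrectly. The first two quadrants build a unit $U$ of order $16^m$. The third erases all earlier errors and loads $Uz^{(0)}$. The fourth simulates order $(81/16)^m$ machine steps, with total error $o(U)$. ∎

### 5.4 Disengagement, click rates and opinions

We can now state the main result.

**Proposition 3.** *There is an absolute constant $n_0$ with the following property. Fix rationals $\alpha\ge\beta>0$ with $\alpha+\beta<1$, and a rational $\kappa>1$. From a Turing machine $\mathcal T$ one can compute a rational instance with $n_0$ agents, all reactive, that satisfies Assumptions 1 and 2 and has*

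$$
\mathbb P\Big(\lim_{k\to\infty}\gamma_{s,k}=0\Big)=\begin{cases}1,&\mathcal T\in\mathrm{INF},\\0,&\mathcal T\notin\mathrm{INF}.\end{cases}
$$

*The same equality holds throughout a neighborhood of $(W,x_0,u,\delta)$, whose size may depend on $\mathcal T$.*

*Proof sketch.* By (4), the two cases of Proposition 2 imply the two cases of Corollary 1. ∎

In particular, the equality holds for some networks in which every weight is positive.

Recall that $\Pi_2^0$ is the class of properties of the form "for all $m$ there is a $K$ such that a decidable condition holds". The set INF is complete for this class [15].

**Corollary 2.** *For parameters as in Proposition 3, deciding whether $s$ disengages almost surely in a rational instance is $\Pi_2^0$-complete. This remains true with $n_0$ agents, under Assumptions 1 and 2, and with the promise that the probability is 0 or 1.*

Thus any sufficient condition for almost sure disengagement that an algorithm can verify must miss some cases. The same holds for conditions that rule it out.

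An agent who does not disengage might still end with a tiny clicking probability. The next result shows that the two outcomes can also be far apart, and for almost the whole population.

**Corollary 3.** *Fix parameters as in Proposition 3 and a rational $\eta\in(0,1/2)$. For some $n_1$, no algorithm distinguishes the following two kinds of rational instances with $n_1$ agents, all reactive. Here $\bar x_K=\frac1{n_1}\sum_ix_{i,K}$.*

- *(A) For all large $K$, $\ \mathbb E[\Pi_K]\le\eta$ and $|\mathbb E[\bar x_K]-(1-b)/2|\le\eta$.*
- *(B) For all large $K$, $\ \mathbb E[\Pi_K]\ge1-\eta$ and $|\mathbb E[\bar x_K]-\alpha/2|\le\eta$.*

## 6 A Worked Example

Four agents already show how neighbors can spare an agent. Take $\alpha=0.4$, $\beta=0.1$, $u=1$ and all innate opinions $-1$, as in an experiment of [1]. Let $\delta=1.09$. Agents 1, 2 and 3 listen only to themselves, and $s$ gives each of them weight $1/3$. The all-click drift is $10/9>\delta$, so Assumptions 1 and 2 hold.

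An agent's drift lies in $[1,10/9]$ after a click and in $[0,2/9]$ otherwise. By (1), agent $j\le3$ is therefore triggered exactly when it clicks twice in a row. With $c=1-1/\kappa$, Jensen's inequality gives

$$\mathbb E[\gamma_{j,k+2}]\le\mathbb E[\gamma_{j,k}]-c\,\mathbb E[\gamma_{j,k}]^3.$$

Hence $\mathbb E[\gamma_{j,k}]^{-2}$ grows by at least $2c$ every two time steps, and $\mathbb E[\gamma_{j,k}]=O(k^{-1/2})$.

Unless all three neighbors clicked at the previous time, the next drift of $s$ is at most $1+0.1\cdot22/27<\delta$. The neighbors are independent, so the expected number of triggers of $s$ is at most $\sum_k\mathbb E[\gamma_{1,k}]^3<\infty$. Agent $s$ thus disengages with probability zero. With passive neighbors, it would disengage with probability one.

## 7 Conclusion

The restriction to a single reactive agent in [1, Prop. 2] cannot be removed by finding a better condition. When all agents react, their reductions can carry out an arbitrary computation, even under a fixed recommendation. A long-run theory of reactive populations must therefore restrict the network or change the policy. We have not tried to minimize $n_0$. The smallest undecidable population size remains open, as do the cases of symmetric and of uniform weights.

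## Appendix

We use two theorems of Lévy [16] for a filtration $(\mathcal F_t)$.

- *Zero–one law.* If $E\in\mathcal F_\infty$, then $\mathbb P(E\mid\mathcal F_t)\to\mathbf 1_E$ almost surely.
- *Conditional Borel–Cantelli lemma.* If $E_t\in\mathcal F_{t+1}$, then almost surely, infinitely many $E_t$ occur if and only if $\sum_t\mathbb P(E_t\mid\mathcal F_t)=\infty$.

### 1. Proof of Lemma 1

Put

$$\chi=\frac{1-b-\alpha}{2}>0,\qquad \nu=\frac{\beta}{5N},\qquad \mu=(\beta-\nu)\beta^{L-2}.$$

Let $\epsilon>0$ be a small rational. The implied constants below are computable from $\alpha,\beta,R$, so a suitable $\epsilon$ is computable too.

**The network.** Add an *anchor* with innate opinion 0 and self-weight 1. For each core agent $j$, add *relays* $(j,1),\dots,(j,L-1)$ with innate opinion 0, and write $(j,0)=j$. For $l\le L-2$, relay $(j,l)$ puts weight 1 on $(j,l-1)$. Relay $(j,L-1)$ puts weight $\nu/\beta$ on itself and the rest on $(j,L-2)$. There are $NL+2$ agents in total.

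For $i\in\{1,\dots,N,s\}$, define

$$
S_{i,k}=\frac1\chi\sum_j\Big(\beta^{-i}x_{(j,i),k}+\mu^{-1}\nu^{1-\ell_{ij}}x_{(j,L-1),k}\Big),\qquad
\theta_i=\frac12+\frac{\alpha}{2\chi}\sum_j\Big(1+\frac{\nu^{1-\ell_{ij}}}{1-\nu}\Big).
$$

Here and in $B_{i,k}$ below, the first term inside the sum over $j$ is omitted when $i=s$.

Agent $i$ gives each relay $\epsilon$ times that relay's coefficient in $S_{i,k}$, and gives its remaining weight to the anchor. Its innate opinion is

$$x_{i,0}=\frac12+\frac{\beta\epsilon\theta_i}{1-\alpha}.$$

For small $\epsilon$ this is a valid instance, and Assumption 1 holds. The anchor stays at 0, so $w_i^\top x_k=\epsilon S_{i,k}$. By convexity, all opinions lie in $[0,\frac12+O(\epsilon)]$, and hence $S_{i,k}=O(1)$.

**Relays.** Call a click sequence *admissible* if the anchor and the relays always click. Along such a sequence, their drifts are at most $\beta/2+O(\epsilon)<\delta$. By induction on time, they are never triggered and the actual click sequence is admissible. With $x_{j,k}=0$ for $k<0$, equation (1) gives

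$$
x_{(j,l),k}=\beta^lx_{j,k-l}\quad(l\le L-2),\qquad x_{(j,L-1),k}=\mu\sum_{h\ge0}\nu^hx_{j,k-L+1-h}.\tag{5}
$$

**Triggers.** Let $i\in\{1,\dots,N,s\}$. If $i$ does not click at time $k$, its next drift is $b/2+O(\epsilon)<\delta$. If it clicks, its next drift is exactly

$$(1-\alpha)x_{i,0}-\beta\epsilon S_{i,k}=\delta+\beta\epsilon(\theta_i-S_{i,k}).\tag{6}$$

So $i$ is triggered if and only if $c_{i,k}=1$ and $S_{i,k}\le\theta_i$. Everyone clicks at time 0, and $S_{i,0}=0$. This proves property 1.

A core agent satisfies $x_{j,k+1}=\alpha/2+\chi(1-c_{j,k})+O(\epsilon)$. Substituting this into (5) gives

$$
S_{i,k}=\theta_i-\tfrac12+B_{i,k}+O(\epsilon)+O(\nu^k),
$$

where

$$
B_{i,k}=\sum_j\Big((1-c_{j,k-i-1})+\sum_{h=0}^{k-L}\nu^{h+1-\ell_{ij}}(1-c_{j,k-L-h})\Big).
$$

Choose $\epsilon$ and $k_0\ge L+\max\ell_{ij}$ so that the two errors total at most $1/8$ for $k\ge k_0$. There are two cases.

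- If all pairs of $\mathcal P_i(k)$ before time $k$ are clicks, then $B_{i,k}\le N\nu/(1-\nu)\le1/4$. Hence $S_{i,k}\le\theta_i-1/8$.
- Otherwise $B_{i,k}\ge1$, and hence $S_{i,k}\ge\theta_i+3/8$.

This proves properties 2 and 3. Along the all-click sequence, (6) is at least $\delta+\beta\epsilon/8$ for $k\ge k_0$. Letting $k\to\infty$ gives Assumption 2.

**Perturbations.** For a fixed click sequence, each update (1) contracts the maximum norm by a factor of at most $b\le1/2$. A perturbation of size $\xi$ therefore changes all opinions by $O(\xi)$, uniformly over time and over click sequences. The comparisons with $\delta$ used for properties 1–3, including those for the anchor and the relays, have a positive margin that is uniform over time and over admissible sequences. They all persist for small $\xi$. ∎

### 2. Proofs of Proposition 1 and Corollary 1

**Blocks.** Let $H=L+\max\ell_{ij}$, so that each pattern fits within $H$ consecutive times. Call a time $k\ge\max(k_0,H)$ *quiet* if no core agent clicks in $[k-H,k)$. From time 1 on, all core clicking probabilities are at most $1/\kappa$. Hence there are almost surely infinitely many quiet times.

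A *block* is an interval $[k,k')$ between consecutive quiet times. An occurring pattern cannot straddle a quiet time. The law of the core clicks and triggers in a block therefore depends only on the vector $D$ at its start.

**Upper bounds.** Shift time so that the block starts at 0. Since clicking probabilities only decrease, we can couple the core clicks below independent Bernoulli variables with means $\kappa^{-D_j}$.

Let $\mathcal B$ be a union of one or two patterns at nonnegative times, and let $k$ be its last time. If $\mathcal B$ occurs within the block, then each window $[hH,(h+1)H)$ with $(h+1)H\le k$ contains a core click. At most four of these windows meet the times used by $\mathcal B$. With $\rho=1-(1-1/\kappa)^{NH}<1$, independence of the dominating variables gives

$$
\mathbb P(\mathcal B\text{ occurs in the block})\le\rho^{\lfloor k/H\rfloor-4}\prod_{(j,l)\in\mathcal B}\kappa^{-D_j}.\tag{7}
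$$

Summing over $k$ shows that the block contains pattern $i$ with probability $O(\pi_i)$. This includes $i=s$.

Now take distinct core patterns $\mathcal P_i(k)$ and $\mathcal P_{i'}(k')$ with $k\ge k'$. The first contains all $N$ core agents at each of the times $k-i-1$ and $k-L$. The second uses only the times $k'$ and $k'-i'-1$, and times at most $k'-L$.

- If $k=k'$, then $i\ne i'$, and the second pattern does not use time $k-i-1$.
- If $k>k'$, then both $k-i-1$ and $k-L$ exceed $k'-L$. They differ by $L-i-1>i'+1$, so the second pattern cannot use both.

In either case, the product in (7) is at most $\pi_*\kappa^{-|D|}$. There are $O(k+1)$ pairs with last time $k$. So the block contains two or more core triggers with probability $O(\pi_*\kappa^{-|D|})$.

**Lower bound.** Within $H$ time steps, each clicking probability is divided by at most $\kappa^H$. The copy of pattern $i$ whose earliest pair is at time 0 therefore occurs with probability at least a constant times $\pi_i$. If it occurs, it lies in the block. This also includes $i=s$.

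**Steps.** It follows that a block contains a core trigger with probability of order $\pi_*$. Let $T_0$ be the first quiet time. Let $T_{t+1}$ be the end of the first block from $T_t$ onward that contains a core trigger. The blocks up to and including that one are independent trials with a common law.

Dividing the bounds above by the probability of a core trigger gives (a) and the upper bound in (b). For the lower bound in (b), we first subtract the probability of two or more triggers.

For (c), let $E_s$ be the event that a block contains $\mathcal P_s$, and $E_*$ the event that it contains a core trigger. The required probability is $\mathbb P(E_s)/\mathbb P(E_s\cup E_*)$, which is of order $\pi_s/(\pi_s+\pi_*)$. This proves Proposition 1.

**Corollary 1.** Apply the conditional Borel–Cantelli lemma to (c). If $\sum_t\pi_s/\pi_*<\infty$, then $\mathcal P_s$ occurs finitely often, so $s$ is triggered finitely often.

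If $\pi_s\ge\pi_*$ infinitely often, then $\mathcal P_s(k)$ occurs for infinitely many $k$. At each such $k\ge k_0$, agent $s$ is triggered with conditional probability $\gamma_{s,k}$. On a path with finitely many triggers, these probabilities are bounded below and their sum diverges. By the same lemma, such paths form a null set. ∎

### 3. Proof of Proposition 2

**The counter machine.** Counter programs can simulate Turing machines [14]. So there is a fixed counter program that, given a code for $\mathcal T$, runs forever, simulates $\mathcal T$ on all inputs in parallel, and enters a special state once for each accepted input. Storing its control state in coordinates with values 0 and 1 puts it in the form $z\mapsto z+f(Z)$.

Add a flag $z_1$ and a counter $z_2$, both initially 0. An unflagged step executes one instruction and increments $z_2$. It also sets the flag if the special state is entered. A flagged step decrements $z_2$ if $z_2>0$, and otherwise clears the flag. Whenever the flag is cleared, at least half of the steps so far have been flagged. This gives (M).

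We need two lemmas. The first contains all the probability in the proof. Call a step *single* if it contains exactly one core trigger, and note that $|D(t)|\ge t$.

**Lemma 2.** *There is a constant $C_1\ge2$ such that, for every positive integer $r_0$, the following hold almost surely.*

1. *There is a $t^*$ with $\|P(t^*)\|_1\ge r_0$ such that, for every $h\ge0$, step $t^*+h$ is single and correctly answers each test with $|g_l(X)|>C_1\log(h+2)$.*
2. *For all large $t$, if $P$ is in quadrant 0 and $V\le4U$ at each of the $\lceil t^{1/4}\rceil$ steps starting from $t$, then one of these steps increases $V$. The same holds for quadrant 1 with $U$ and $V$ exchanged.*

*Proof.* Condition on the history at $T_t$, where $t\ge t_0$ and $t_0$ is large. By (3) and Proposition 1(b), the next $r_0$ steps are single and entirely correct with probability at least $c^{r_0}$. Each such step increases $\|P\|_1$ by at least 2. Indeed, in quadrant 0 it increases the sum of the coordinates by 2, and the other quadrants are rotations of this one.

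Given these steps, the rest of statement 1 fails for $t^*=t+r_0$ with probability at most

$$\sum_{h\ge0}\big(C\kappa^{-t_0-h}+CN\kappa^{-2C_1\log(h+2)}\big).$$

This is at most $1/2$ for large $t_0$ and $C_1$, chosen independently of $r_0$. So statement 1 has conditional probability at least $c^{r_0}/2$ at every $T_t$ with $t\ge t_0$. By the zero–one law, it has probability one.

Under the conditions of statement 2, some entirely correct answer vector increases $V$. By Proposition 1(b), the window starting at $t$ fails with probability at most $(1-c)^{t^{1/4}}$. These bounds are summable. The same argument applies to $U$. ∎

**Lemma 3.** *Let $\Lambda\in\{1,3\}$ and $\sigma\ge1$. A point starts at $(p,q)\in\mathbb N^2$ with $p+q\ge100\sigma$. At each step it moves by $J^j(-1,\Lambda)$, where $j$ is the quadrant read. Suppose that, during the first $2(p+q)$ steps, every coordinate of absolute value above $\sigma$ is read correctly. Then after $p+O(\sigma)$ steps the point equals $J(p',q')$, where*

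$$p'=q+\Lambda p+O(\sigma),\qquad p'>0,\qquad 0\le q'<\Lambda.$$

*Except during the first $2\sigma$ and the last $\sigma$ of these steps, both coordinates exceed $\sigma$. The implied constants are absolute.*

*Proof.* If $q\le\sigma$, the possible moves at first are $(-1,\Lambda)$ and $(\Lambda,1)$. Both raise the second coordinate, which exceeds $\sigma$ after at most $2\sigma$ steps. From then on, the move is $(-1,\Lambda)$ until the first coordinate is at most $\sigma$.

No move so far has lowered the sum of the coordinates, so the second coordinate is now at least $99\sigma$. The possible moves are now $(-1,\Lambda)$ and $(-\Lambda,-1)$. Both lower the first coordinate. We stop when it first becomes nonpositive, which takes at most $\sigma$ further steps.

The whole passage takes at most $p+9\sigma\le 2(p+q)$ steps. All but $3\sigma$ of its moves equal $(-1,\Lambda)$, which gives the formulas. ∎

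We call this passage a *quarter-turn*. Its *middle* consists of the steps at which both coordinates exceed $\sigma$. By rotation, Lemma 3 applies in every quadrant.

Fix a large $r_0$ and a sample path satisfying Lemma 2. The rest of the proof is deterministic. Implied constants may depend on the path and on $\mathcal T$.

**Part 1: the outer clock.** Apply Lemma 3 repeatedly to $P$, starting at $t^*$. Call the quarter-turns *stages*, and number them so that stage $j$ lies in quadrant $j \bmod 4$.

Suppose that a stage starts at norm $r\ge r_0/2$, at most $2r$ steps after $t^*$. For large $r_0$, Lemma 3 then applies with $\sigma=C_1\log(4r+2)$. The first stage lasts at most $r+O(\log r)$ steps and ends at norm at least $r-O(\log r)$. Every later stage starts within distance 3 of the initial axis of its quadrant. It therefore lasts $r+O(\log r)$ steps and ends at norm $3r+O(\log r)$. These constants depend only on $C_1$, so for large $r_0$ the supposition passes from each stage to the next.

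The norms grow geometrically, so the relative errors $O(\log r/r)$ are summable. Hence, for some $\vartheta>0$, the length $\tau_j$ and the first step $t_j$ of stage $j$ satisfy

$$\tau_j\sim\vartheta\,3^j,\qquad t_j\sim\tau_j/2.\tag{8}$$

*Round* $m$ consists of stages $4m,\dots,4m+3$. From now on $m$ is large. In round $m$, only tests within $O(m)$ of a tie can be answered incorrectly, and only $O(m)$ steps lie outside the four middles. Each step changes every register coordinate other than those of $P$ by at most 1.

**Part 2: the unit.** The registers $U$ and $V$ are nonnegative and nondecreasing. Let $A=\max(4U,V)$ at the start of round $m$. An increment of $V$ requires $V\le4U+O(m)$, and the same holds with $U$ and $V$ exchanged. So $V\le A+O(m)$ after stage $4m$, and $U\le4A+O(m)$ after stage $4m+1$. The next value of $A$ is at most $16A+O(m)$. Hence $U,V=O(16^m)$.

Let $U_m$ be the constant value of $U$ in the middle of stage $4m+3$. The middle of stage $4m$ has order $81^m$ steps, but only $O(16^m)$ increments of $V$. It thus contains $5^m$ consecutive steps without an increment. Since $t^{1/4}=O(3^m)$, Lemma 2 forces $V>4U$ at one of these steps. In the same way, $U>4V$ at some step of stage $4m+1$. Therefore

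$$U_m>16\,U_{m-1},\qquad U_m=\Theta(16^m).\tag{9}$$

**Part 3: the reset.** Consider a coordinate that is being moved toward a fixed target. Its distance to the target falls by one per step until that distance is $O(m)$, and it remains $O(m)$ afterward.

At the start of the middle of stage $j=4m+2$, each coordinate of $(Q,y,y')$ has absolute value at most $t_j+O(m)$. The targets are fixed during this middle and have size $O(16^m)=o(t_j)$. By (8), the middle has $(2+o(1))t_j$ steps, which is enough to reach them. So when the middle of stage $4m+3$ begins,

$$Q=(2U_m,0)+O(m),\qquad y=U_mz^{(0)}+O(m),\qquad y'=U_mz^{(0)}+O(m).$$

**Part 4: the run.** Within the middle of stage $4m+3$, apply Lemma 3 to $Q$ with $\Lambda=1$ and $\sigma=O(m)$. If $Q$ starts in quadrant 3, it reaches quadrant 0 in $O(m)$ steps. Number its quarter-turns from there on $0,1,2,\dots$.

Each quarter-turn lasts $\|Q\|_1+O(m)$ steps and changes $\|Q\|_1$ by $O(m)$. While $\|Q\|_1\ge U_m$, there is room for only $O((81/16)^m)$ quarter-turns. Their total effect on the norm is

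$$O\big(m(81/16)^m\big)=o(U_m).\tag{10}$$

By induction, every complete quarter-turn therefore lasts $(2+o(1))U_m$ steps, uniformly within the round.

Call quarter-turns $2i$ and $2i+1$ *pair* $i$, and let $I_m$ be the number of complete pairs. By (8) and (9),

$$I_m\sim\frac{\tau_{4m+3}}{4U_m},\qquad I_m\to\infty,\qquad I_m\le6I_{m-1}.\tag{11}$$

We claim that, at the start of pair $i$, both $y$ and $y'$ are within $O((i+1)m)$ of $U_mz^{(i)}$. This error is $o(U_m)$ by (10). Part 3 gives the case $i=0$.

Assume the claim for $i$. In the middle of quarter-turn $2i$, the vector $y$ is constant and $|U_m-2y_l|\ge(1-o(1))U_m$ for every $l$. So the set $Z$ that is read is the zero set of $z^{(i)}$. The target $y+U_mf(Z)$ is fixed, and each of its coordinates is within $(1+o(1))U_m$ of the corresponding coordinate of $y'$. Hence $y'$ reaches the target up to $O(m)$. In the middle of quarter-turn $2i+1$, the vector $y'$ is constant, and $y$ reaches it up to $O(m)$ in the same way.

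The pair has only $O(m)$ other steps. It thus adds $O(m)$ to the error, with a constant independent of $i$. This proves the claim.

**Part 5: counting marks.** Pair $i$ contains $(2+o(1))U_m$ marked steps if $z^{(i)}$ is flagged, and $O(m)$ marked steps otherwise. Outside its complete pairs, round $m$ has $O(U_m)$ marked steps. Also $|D(t)|=t+O(1)$, because all steps from $t^*$ on are single.

Suppose that $\mathcal T\notin\mathrm{INF}$. By (M), round $m$ has $O(U_m+mI_m)=O(16^m)$ marked steps. Order $81^m$ steps precede this round, so $D_{\mathcal H}/|D|\to0$.

Suppose that $\mathcal T\in\mathrm{INF}$. Take a large $I$ as in (M), and the first round $m$ with $I_m\ge I$. By (11), $I\ge I_m/6$. At least $I/2$ pairs of this round are flagged, so its number of marked steps is at least

$$(1-o(1))\,I\,U_m\ \ge\ (1-o(1))\,\frac{\tau_{4m+3}}{24}.$$

At the end of the round, $|D|\sim\frac32\tau_{4m+3}$ by (8). Thus $D_{\mathcal H}/|D|\ge1/36-o(1)$ at the ends of infinitely many rounds. ∎

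### 4. Proof of Proposition 3

Apply Lemma 1 to the matrix (2) for Algorithm 1. The number of agents is $n_0=N(2N+3)+2$ with $N=2^{7d+8}$, which is an absolute constant. Note that

$$0\le\sum_l|g_l(X)|=\max_a\sum_{a'}G_{aa'}D_{a'}\le G|D|.$$

If $\mathcal T\in\mathrm{INF}$, Proposition 2 shows that almost surely $D_{\mathcal H}\ge|D|/40$ infinitely often. At those steps, (4) gives $\pi_s\ge\pi_*$.

If $\mathcal T\notin\mathrm{INF}$, then almost surely $D_{\mathcal H}=o(|D|)$. Now (4) gives $\pi_s/\pi_*\le\kappa^{-|D|/2}\le\kappa^{-t/2}$ for all large $t$, which is summable.

Corollary 1 gives the result in both cases. The argument uses only properties 1–3 of Lemma 1, so it also covers small perturbations. ∎

### 5. Proof of Corollary 2

Hardness follows from Proposition 3 and the $\Pi^0_2$-completeness of INF. For membership, observe that $s$ disengages almost surely if and only if

$$\forall m\ge1\ \ \exists K:\quad\mathbb P(D_{s,K}\ge m)>1-1/m.$$

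In a rational instance, this probability can be computed exactly by listing the click sequences of length $K$. ∎

### 6. Proof of Corollary 3

Start from the instance of Proposition 3. Add a *timer* agent with innate opinion $1/2$ and self-weight 1. As long as it clicks, its opinion is

$$v_k=v_\infty+(\tfrac12-v_\infty)\beta^k,\qquad v_\infty=\frac{\alpha}{2(1-\beta)}\in\Big(\frac\alpha2,\frac12\Big).$$

Its drift stays below $\delta$, so it always clicks.

For an integer $A\ge1$, rebuild agent $s$ as in Appendix 1, using $S_{s,k}+Av_k$ in place of $S_{s,k}$ and $\theta_s+Av_\infty$ in place of $\theta_s$. Give it its own value of $\epsilon$. Choose this value small enough for the construction to be valid, and for its opinion to be within $\eta/3$ of $\alpha/2$ after a click and of $(1-b)/2$ otherwise. By (6), it is now triggered exactly when it clicks and

$$S_{s,k}+A(\tfrac12-v_\infty)\beta^k\le\theta_s.$$

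This has three consequences.

- Since $S_{s,k}\ge0$, no trigger is possible before some time $k_A$, where $k_A\to\infty$ as $A\to\infty$.
- From time $k_0$ on, a trigger still requires an occurrence of $\mathcal P_s(k)$.
- For each fixed $A$, property 3 of Lemma 1 still holds for all large $k$.

Now use so many copies of this agent that they form at least a fraction $1-\eta/3$ of the population. The total number $n_1$ of agents depends only on $\eta$. Nobody listens to the copies, so the law of the core clicks does not depend on $A$.

If $\mathcal T\in\mathrm{INF}$, then for every $A$, each copy disengages almost surely. Its expected clicking probability tends to zero. Since all opinions lie in $[0,1]$, the instance is of kind (A).

If $\mathcal T\notin\mathrm{INF}$, then $\mathcal P_s$ almost surely occurs only finitely often, and the law of its occurrences does not depend on $A$. For large $A$, with probability at least $1-\eta/3$, no copy is ever triggered and so all copies click forever. The instance is then of kind (B).

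Suppose that an algorithm distinguished the two kinds. Run it in parallel on the instances with $A=1,2,\dots$. Some run answers (B) if and only if $\mathcal T\notin\mathrm{INF}$. The complement of INF would then be recursively enumerable, which contradicts the $\Pi_2^0$-completeness of INF. ∎
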